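# DATA SELECTION FOR CONTINUAL LEARNING: A SHORT PROOF OF THE RETENTION ORDERING

Claude

*Autonomous unpublished manuscript*

## Abstract

Prioritizing some examples of a new task changes how much of an old task a learner forgets. Zheng et al. (2026) determined the direction of this change in a block approximation to a linear teacher–student model. At matched new-task loss, a score beats uniform sampling exactly when it favors task-specific directions over shared ones. We give a shorter proof of this theorem, for all block sizes, penalties, and selection budgets. It uses two identities. The first places the gain of uniform sampling between the two gains of the scored learner. The second, a classical property of the chi-square distribution, gives the covariances of reweighting and hard selection in one formula. That formula also leads to a proof that tighter budgets strictly amplify the effect, which was previously derived through a Gaussian approximation.

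## 1 Introduction

A learner that meets tasks in sequence must fit new examples with weights that still serve earlier predictions. Whether an example is worth emphasizing therefore depends on how the tasks are related.

Zheng et al. (2026) make this dependence explicit for two linear tasks. Their main theorem gives the sign of the retention gap between a sampling rule and uniform sampling. It shows that feature novelty improves retention, whereas residual error does so only when the readouts are sufficiently aligned. Both conclusions hold for score-proportional reweighting and for hard selection. We refer to their results by the numbering of the conference-submission version, where the theorem is Proposition 1 together with the classifications in Appendices A.6 and B.8.

Their proof eliminates the penalty from the trade-off curves, compares the resulting rational expressions at equal old-task loss, and then transfers the comparison to equal new-task loss. Each sampling scheme needs a further argument of its own: Wick's rule for reweighting, and a coordinate-exchange inequality for hard selection.

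We shorten both parts. Equality of the new-task losses already expresses one squared residual as an average of two others, and the sign of the gap can be read from that equation. For the sampling schemes, we write the variance along every direction as one increasing function of that direction's score weight. Appendices A.1–A.3 contain the whole proof, including the derivation of the losses, and rely on no cited result.

We then use the same identities to recover the magnitude of the gap and to prove its monotonicity in the budget in every dimension.

## 2 Related Work

**Continual learning theory.** The model extends that of Hiratani (2024), who separated the effects of feature and readout similarity. The block structure, the two scores, and Theorem 1 below are due to Zheng et al. (2026). They also explain the theorem informally: stronger task-specific learning lets the student do less on the shared block. Our averaging identity makes that explanation a proof.

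**Data selection in continual learning.** Sanyal et al. (2025) reduce forgetting with weights that decay exponentially in the pretrained loss, and analyze the weighted covariance in a linear model. For hard selection, Zheng et al. (2026) prove the sign of the gap exactly, but obtain its budget dependence by approximating the score distribution with a Gaussian.

**Size bias and gamma sums.** Lemma 2 is an instance of size biasing one term of an independent sum; see Arratia et al. (2019). The same device gives tail expectations for gamma portfolios (Furman & Landsman, 2005). Adding two exponential variables to a gamma sum, as in Appendix B, is also an established technique (Székely & Bakirov, 2003; Roosta-Khorasani & Székely, 2016). Our contribution is the application of these tools to the retention problem.

## 3 Set-up

**Structured teacher-student model.** Task $\mu\in\{1,2\}$ maps a latent $s\sim\mathcal N(0,I_{N_s})$ to an input $A_\mu s\in\mathbb R^{N_x}$ and a target $B_\mu s\in\mathbb R^{N_y}$. The first $d$ latent coordinates are shared and the others are task-specific. Put $\alpha=d/N_s\in(0,1)$ and $\gamma=N_s/N_x$.

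The task matrices have $\mathcal N(0,1/N_s)$ entries. Across tasks, corresponding readout columns have correlation $\rho_b$. The $i$-th feature columns have correlation $\rho_i$, equal to $\rho_a$ on the shared block and $0$ elsewhere. Write
$$D=\operatorname{diag}(\rho_i),\qquad \eta_s=1-2\rho_a\rho_b+\rho_a^2 .$$
A student $W$ has test losses $\mathcal L_\mu=N_y^{-1}\|WA_\mu-B_\mu\|_F^2$.

**Sequential learning.** The student starts from $W_1=B_1A_1^\dagger$. Given a training law $q$ for the latent and a penalty $\lambda>0$, it moves to $W=W_1+\Delta W$, where $\Delta W$ minimizes
$$\mathbb E_q\|(W_1+\Delta W)A_2s-B_2s\|^2+\lambda\|\Delta W\|_F^2. \tag{1}$$
The law $q$ enters only through $C=\mathbb E_q[ss^\top]$. Uniform sampling has $C=I$.

**Scores, selection, and reweighting.** Let $P_1$ be the orthogonal projector onto $\operatorname{col}(A_1)$, and let $\mathcal E=B_2-W_1A_2$. The novelty and residual scores are
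$$\sigma_{\rm nov}=\|(I-P_1)A_2s\|^2,\qquad \sigma_{\rm res}=\|\mathcal Es\|^2 .$$
Each has the form $\sigma=s^\top Ms$ with $M$ positive semidefinite. Write $\langle\cdot\rangle$ for unweighted expectation. Weighting samples by $w(\sigma)\ge0$ gives
$$C=\frac{\langle w(\sigma)\,ss^\top\rangle}{\langle w(\sigma)\rangle}. \tag{2}$$
Score-proportional reweighting is $w(t)=t$. Hard selection at budget $B\in(0,1)$ is $w(t)=\mathbf 1\{t>\tau_B\}$, where $\Pr(\sigma>\tau_B)=B$.

**Block approximation.** The theorem of Zheng et al. concerns the model in which the Gram matrices are replaced by their means:
$$
\begin{aligned}
A_\mu^\top A_\mu&=\gamma^{-1}I, & A_2^\top A_1&=\gamma^{-1}D,\\
B_\mu^\top B_\mu&=\tfrac{N_y}{N_s}I, & B_2^\top B_1&=\rho_b\tfrac{N_y}{N_s}I.
\end{aligned} \tag{3}
$$
We work in this model and make no further approximation. As in their analysis, the second line is unnecessary for novelty scoring if the losses are averaged over the readouts (Appendix A.1).

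## 4 Theory: the sign of the retention gap

**Task performance trade-off.** Suppose $C=\operatorname{diag}(c_sI_d,c_pI_{N_s-d})$ with $c_s,c_p>0$. On each block the student corrects a fixed fraction of its error, called the gain. The gains and losses are (Appendix A.1)
$$
\begin{gathered}
p_s=\frac{c_s}{c_s+\gamma\lambda},\qquad p_p=\frac{c_p}{c_p+\gamma\lambda},\\
\mathcal L_1=\alpha\rho_a^2\eta_s\,p_s^2,\qquad
\mathcal L_2=\alpha\eta_s(1-p_s)^2+(1-\alpha)(1-p_p)^2 .
\end{gathered} \tag{4}
$$
As $\lambda$ runs over $(0,\infty)$, $\mathcal L_2$ increases continuously and strictly from $0$ to $\ell_{\max}=\alpha\eta_s+1-\alpha$. Each scheme therefore attains each $\ell\in(0,\ell_{\max})$ at exactly one penalty. The retention gap is
$$G(\ell)=\mathcal L_1^{\rm unif}(\ell)-\mathcal L_1^{\rm score}(\ell).$$

**Task similarity decides which block a score favors.** Call $\sigma$ a *block score* if $M=\operatorname{diag}(m_sI_d,m_pI_{N_s-d})$ with $m_s,m_p\ge0$ not both zero. Novelty and residual error are block scores, with (Appendix A.1)
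$$(m_s,m_p)_{\rm nov}\propto(1-\rho_a^2,\,1),\qquad (m_s,m_p)_{\rm res}\propto(\eta_s,\,1). \tag{5}$$

**Theorem 1** (Retention ordering; Zheng et al., 2026)**.** *If $\rho_a^2\eta_s=0$, then $G\equiv0$. Otherwise the following hold at every $\ell\in(0,\ell_{\max})$.*

*(a) For all block variances $c_s,c_p>0$,*
$$\operatorname{sign}G=\operatorname{sign}(c_p-c_s).$$

*(b) For every block score, under reweighting or under hard selection at any budget,*
$$\operatorname{sign}G=\operatorname{sign}(m_p-m_s).$$
*In particular, $G_{\rm nov}>0$, and $G_{\rm res}$ has the sign of $\rho_a(2\rho_b-\rho_a)$.*

**Two identities give the theorem.** Let $p$ be the gain of uniform sampling at loss $\ell$, and put $\beta=(1-\alpha)/\ell_{\max}$. Dividing the two equal task-2 losses by $\ell_{\max}$ gives
$$(1-p)^2=(1-\beta)(1-p_s)^2+\beta(1-p_p)^2. \tag{6}$$
Thus $p$ lies between $p_s$ and $p_p$, which yields (a).

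For (b), a direction with score weight $m$ has variance (Appendix A.2)
$$\Psi(m)=\frac{\langle w(\sigma+mZ)\rangle}{\langle w(\sigma)\rangle},\qquad Z\sim\chi^2_2\ \text{independent of } s. \tag{7}$$
The function $\Psi$ is the same for all directions, and it increases because $w$ does. Appendix A.3 checks strictness in both steps.

## 5 Extension to the selection budget

**Hard selection traces the curve of an exponential tilt.** Zheng et al. approximate hard selection by a weight $e^{\theta\sigma}$, with $\theta$ given by a Gaussian hazard rate. For block scores, a different hazard rate makes the two trade-off curves coincide exactly.

Let $Z,Z'\sim\chi_2^2$ be independent of each other and of $s$. Let $f$ and $\bar F$ be the continuous density and the survival function of
$$S=\sigma+m_sZ+m_pZ',$$
and define $\theta_B=f(\tau_B)/\bar F(\tau_B)$.

**Proposition 1** (Exact budget dependence)**.** *Consider hard selection with a block score.*

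*(a) We have $0<2\theta_B\max(m_s,m_p)<1$ and*
$$\frac{c_p}{c_s}=\frac{1-2\theta_Bm_s}{1-2\theta_Bm_p}. \tag{8}$$
*The trade-off curve equals that of the weight $w(t)=e^{\theta_Bt}$.*

*(b) As $B$ decreases, $\theta_B$ strictly increases. If $\rho_a^2\eta_s>0$ and $m_s\ne m_p$, so does $|G(\ell)|$ for every $\ell\in(0,\ell_{\max})$.*

*(c) As $N_s\to\infty$ with $\alpha$, $B$, and the ratio $m_s:m_p$ fixed,*
$$\theta_B\sqrt{\operatorname{Var}\sigma}\;\longrightarrow\;\varphi(z_B)/B,$$
*where $\varphi$ is the standard normal density and $z_B$ is its upper-$B$ quantile.*

Part (b) proves the amplification predicted by Zheng et al., and part (c) recovers the tilt strength of their Proposition 2 as a limit. The proof is in Appendix B and is not needed for Theorem 1.

## 6 Discussion

The retention ordering follows from a chain of monotone relations. A larger score weight gives a larger variance, a larger variance gives a larger gain, and uniform sampling lies between the two gains. Equation (6) replaces the reparameterization and two-stage comparison of curves in the original proof. Equation (7) replaces the three separate covariance arguments in its Lemmas 1–3.

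The proof also shows which assumptions can be changed. Part (a) uses the formula for the gains only to know that they increase with variance. It therefore applies equally to early-stopped gradient flow, whose gains are $1-e^{-c_it}$ after rescaling time. For the weights $w(t)=e^{-t/T}$ of Sanyal et al. (2025), Eq. (7) gives the decreasing function $\Psi(m)=(1+2m/T)^{-1}$, so the signs in part (b) reverse. For nondegenerate pairs with $\rho_a>0$, favoring low-residual examples in this way helps exactly when $\rho_b<\rho_a/2$.

**Limitations.** Like the original theorem, our results concern population losses under the block approximation. We do not bound the error of that approximation for finite random task matrices, and we do not treat finite samples or learned features.

## AI use statement

The text and derivations were produced by an AI model. They have not been checked numerically or with a proof assistant.

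## A Derivation of the retention ordering

### A.1 Scores, gains, and losses

**Lemma 1** (Block formulas)**.** *Under Eq. (3), both scores are block scores with the weights in Eq. (5). If $C=\operatorname{diag}(c_sI_d,c_pI_{N_s-d})$ with $c_s,c_p>0$, the minimizer of Eq. (1) has the losses in Eq. (4).*

*Proof.* By Eq. (3), $P_1=\gamma A_1A_1^\top$ and $W_1=\gamma B_1A_1^\top$, so $\mathcal E=B_2-B_1D$. The two score matrices are therefore
$$A_2^\top(I-P_1)A_2=\gamma^{-1}(I-D^2),\qquad
\mathcal E^\top\mathcal E=\tfrac{N_y}{N_s}\,(I-2\rho_bD+D^2), \tag{9}$$
which gives Eq. (5).

Let $a_i$ and $e_i$ be the columns of $A_2$ and $\mathcal E$, and let $c_i=C_{ii}$. The vectors $\sqrt\gamma\,a_i$ are orthonormal. Hence $\Delta W$ is freely specified by the vectors $v_i=\Delta Wa_i$ and by its restriction $\Delta W_\perp$ to $\operatorname{col}(A_2)^\perp$. The objective becomes
$$\sum_i\Big(c_i\|v_i-e_i\|^2+\gamma\lambda\|v_i\|^2\Big)+\lambda\|\Delta W_\perp\|_F^2 .$$
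Minimizing term by term gives $\Delta W_\perp=0$ and $v_i=p_ie_i$, with $p_i=c_i/(c_i+\gamma\lambda)$. Thus $\Delta W=\gamma\,\mathcal E\operatorname{diag}(p_i)A_2^\top$, and
$$WA_1-B_1=\mathcal E\operatorname{diag}(\rho_ip_i),\qquad WA_2-B_2=-\mathcal E\operatorname{diag}(1-p_i).$$
Taking squared Frobenius norms and using Eq. (9) gives Eq. (4). □

For uniform and novelty sampling, the gains do not depend on the readouts, so the losses are linear in $\mathcal E^\top\mathcal E$. Its mean over random readouts is the matrix in Eq. (9). For these schemes, Eq. (4) therefore holds for readout-averaged losses at every $N_y$.

### A.2 One covariance formula for all weights

**Lemma 2** (Weighted covariance)**.** *Let $\sigma=\sum_im_is_i^2$ with $m_i\ge0$. Let $w\ge0$ be measurable, with $0<\langle(1+\|s\|^2)\,w(\sigma)\rangle<\infty$. Then $C=\operatorname{diag}(\Psi(m_i))$, with $\Psi$ as in Eq. (7).*

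*Proof.* Changing the sign of one coordinate preserves both $\sigma$ and the law of $s$, so $C$ is diagonal.

The variable $s_i^2$ has the $\chi_1^2$ density $(2\pi)^{-1/2}x^{-1/2}e^{-x/2}$. Multiplying this by $x$ gives the $\chi_3^2$ density, which is the density of $s_i^2+Z$. Since the other coordinates are independent of $s_i$,
$$\langle s_i^2\,w(\sigma)\rangle=\langle w(\sigma+m_iZ)\rangle .$$
Divide by $\langle w(\sigma)\rangle$. □

### A.3 The sign of the retention gap

*Proof of Theorem 1.* Let $p$ be the uniform gain and $(p_s,p_p)$ the scored gains at loss $\ell$. All three lie in $(0,1)$. By Eq. (4),
$$G=\alpha\rho_a^2\eta_s\,(p^2-p_s^2). \tag{10}$$
This vanishes if $\rho_a^2\eta_s=0$. Assume otherwise, so that $0<\beta<1$.

(a) By Eq. (6), $(1-p)^2$ is an average of $(1-p_s)^2$ and $(1-p_p)^2$ with positive weights. Hence $p$ lies strictly between $p_s$ and $p_p$, unless all three are equal. Since $c/(c+\gamma\lambda)$ strictly increases with $c$,
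$$\operatorname{sign}G=\operatorname{sign}(p-p_s)=\operatorname{sign}(p_p-p_s)=\operatorname{sign}(c_p-c_s).$$

(b) Lemma 2 gives $c_s=\Psi(m_s)$ and $c_p=\Psi(m_p)$, so it suffices to show that $\Psi$ strictly increases. The variable $Z$ is exponential with mean $2$. Averaging over it in Eq. (7) gives
$$\Psi^{\rm rw}(m)=1+\frac{2m}{\langle\sigma\rangle},\qquad
\Psi^{\rm sel}(m)=1+\frac1B\Big\langle \mathbf 1\{\sigma<\tau_B\}\,e^{-(\tau_B-\sigma)/(2m)}\Big\rangle, \tag{11}$$
where the exponential is read as $0$ at $m=0$. Both strictly increase on $[0,\infty)$, the second because $\Pr(\sigma<\tau_B)=1-B>0$.

Finally, by Eq. (5), $m_p-m_s$ is a positive multiple of $\rho_a^2$ for novelty and of $1-\eta_s=\rho_a(2\rho_b-\rho_a)$ for residual error. □

### A.4 Consequences for covariances and gap magnitude

**General score matrices.** By rotation invariance, Lemma 2 applies to any nonzero positive semidefinite $M$ in its eigenbasis. Equation (11) then gives $C^{\rm rw}=I+2M/\operatorname{tr}M$ and the strict ordering of variances under hard selection. These are Lemmas 1 and 3 of Zheng et al. For $w(t)=e^{\theta t}$ with $2\theta\max_im_i<1$, it gives
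$$\Psi(m_i)=\langle e^{\theta m_iZ}\rangle=(1-2\theta m_i)^{-1}, \tag{12}$$
the covariance in their Lemma 2.

**Gap magnitude.** Subtracting Eq. (6) from $(1-p_s)^2$ gives
$$(p-p_s)(2-p_s-p)=\beta\,(p_p-p_s)(2-p_s-p_p).$$
With $\varepsilon=c_p/c_s-1$, the gains satisfy $p_p-p_s=\varepsilon\,p_s(1-p_p)$. Substituting into Eq. (10) yields the exact factorization
$$G=\alpha\rho_a^2\eta_s\,\beta\,\varepsilon\;p_s(1-p_p)(p+p_s)\,\frac{2-p_s-p_p}{2-p_s-p}.$$
Both $p_s$ and $p_p$ lie within $|p_p-p_s|\le|\varepsilon|$ of $p$. At fixed $p$, therefore,
$$G=2\alpha\rho_a^2\eta_s\,\beta\,p^2(1-p)\,\varepsilon+O(\varepsilon^2).$$
Under reweighting, $\varepsilon=2(m_p-m_s)/(N_s\bar m+2m_s)$, where $\bar m=\alpha m_s+(1-\alpha)m_p$. This recovers their Eq. (26):
$$G=\frac{4\alpha(1-\alpha)\rho_a^2\eta_s}{\alpha\eta_s+1-\alpha}\;p^2(1-p)\;\frac{m_p-m_s}{N_s\bar m}+O(N_s^{-2}).$$

## B Hard selection as an exact tilt

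This appendix proves Proposition 1. It uses two standard results.

1. The convolution of two log-concave densities on $\mathbb R$ is log-concave (Prékopa, 1973).
2. If differentiable convex functions on $\mathbb R$ converge pointwise to a finite differentiable function, their derivatives converge to its derivative uniformly on compact sets (Rockafellar, 1970, Theorem 25.7).

### B.1 The hazard rate

**Lemma 3** (Increasing hazard)**.** *The function $h=f/\bar F$ is positive and strictly increasing on $(0,\infty)$, with $h(0+)=0$.*

*Proof.* The variable $S$ is an independent sum $m_s\chi^2_{d+2}+m_p\chi^2_{N_s-d+2}$. Each nonzero summand has a gamma density of shape greater than one, which is log-concave. Hence $f$ is log-concave.

When both weights are positive, the convolution formula gives
$$f(t)\propto t^{N_s/2+1}\int_0^1u^{d/2}(1-u)^{(N_s-d)/2}\exp\!\Big(-\frac{tu}{2m_s}-\frac{t(1-u)}{2m_p}\Big)\,du .$$
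When one weight vanishes, $f$ is a single gamma density of shape greater than one. In both cases $f$ is positive and real-analytic on $(0,\infty)$ with $f(0+)=0$, and the same is then true of $h$.

We now use the usual argument for log-concave densities (Barlow & Proschan, 1975). For each $u\ge0$, the ratio $f(t+u)/f(t)$ is nonincreasing in $t$. Its integral over $u\ge0$ is $1/h(t)$, so $h$ is nondecreasing. Being analytic and nonconstant, $h$ is constant on no interval, so it increases strictly. □

### B.2 The covariance ratio

*Proof of Proposition 1(a).* Let $X=\sigma+m_pZ'$, so that $S=X+m_sZ$. If $m_s>0$, the survival function of $m_sZ$ on $(0,\infty)$ equals $2m_s$ times its density. Conditioning on $X$ therefore gives
$$\Pr(X\le t<S)=2m_sf(t).$$
This also holds when $m_s=0$. By Lemma 2, $Bc_p=\Pr(X>\tau_B)$. Applying the same argument with the blocks exchanged, we obtain
$$Bc_p=\bar F(\tau_B)\,(1-2\theta_Bm_s),\qquad Bc_s=\bar F(\tau_B)\,(1-2\theta_Bm_p).$$
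Both left sides are positive, and $\theta_B>0$ by Lemma 3. This gives the stated range of $\theta_B$, and division gives Eq. (8).

By Eq. (12), the weight $e^{\theta_Bt}$ produces the same ratio $c_p/c_s$. The two covariances thus differ by a positive scalar. In Eq. (4), such a scalar only rescales $\lambda$, so the trade-off curves coincide. □

### B.3 Consequences for the loss

*Proof of Proposition 1(b).* Decreasing $B$ strictly raises $\tau_B$, and hence $\theta_B=h(\tau_B)$. By Eq. (8),
$$r:=\frac{c_p}{c_s}=1+(m_p-m_s)\,\frac{2\theta_B}{1-2\theta_Bm_p}.$$
When $m_p\ne m_s$, the ratio $r$ therefore stays on one side of $1$ and moves strictly away from it. Since $G=0$ at $r=1$, it remains to show that $G$ strictly increases with $r$.

Eliminating $\lambda$ from the gains, as Zheng et al. do, gives
$$\frac{p_p}{1-p_p}=r\,\frac{p_s}{1-p_s}.$$
Take two schemes with $r'>r$ at the same task-2 loss. If $p_s'\ge p_s$, then $p_p'>p_p$, and the primed scheme has strictly smaller task-2 loss, a contradiction. Hence $p_s'<p_s$, and $G'>G$ by Eq. (10). □

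### B.4 The Gaussian limit

*Proof of Proposition 1(c).* Put $v=\sqrt{\operatorname{Var}\sigma}$. The product $v\theta_B$ is unchanged by rescaling the score, so we may hold $m_s$ and $m_p$ fixed.

By the central limit theorem, $(\sigma-\langle\sigma\rangle)/v$ converges in law to a standard normal. Hence $(\tau_B-\langle\sigma\rangle)/v\to z_B$. Since $v\to\infty$ and $S-\sigma$ has a fixed law, $(S-\langle\sigma\rangle)/v$ has the same normal limit. The functions
$$g_{N_s}(z)=-\log\bar F(\langle\sigma\rangle+vz)$$
therefore converge pointwise to $-\log\bar\Phi(z)$, where $\bar\Phi$ is the standard normal survival function.

Their derivatives are $v\,h(\langle\sigma\rangle+vz)$, with $h=0$ on $(-\infty,0]$. By Lemma 3 the functions are differentiable and convex, so these derivatives converge uniformly on compact sets. Thus
$$v\,\theta_B=g_{N_s}'\!\Big(\frac{\tau_B-\langle\sigma\rangle}{v}\Big)\;\longrightarrow\;\frac{\varphi(z_B)}{\bar\Phi(z_B)}=\frac{\varphi(z_B)}{B}.\qquad\square$$
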